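# On the Best Convergence Speed of Spatially Coupled LDPC Ensembles Under Window Decoding Near the Erasure Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The speed at which a window decoder can slide along a spatially coupled LDPC chain depends on the degree distribution. We determine the best speed asymptotically, under density evolution on the binary erasure channel. The window size is unrestricted, and the first window may run extra iterations. Let the gap to capacity $\delta$ tend to zero, and let the maximum variable degree $D$ range from just above its logarithmic minimum to $\delta^{-\theta}$, $\theta<1$. For coupling widths $w$ in an explicit range, the best speed over all degree distributions is asymptotic to an explicit constant times $w\delta D/\ln^2(1/\delta)$. The converse allows arbitrary check degrees, and a check-regular construction attains it. For check-regular ensembles without degree-two variable nodes, the speed is always $O(w\delta)$. For suitable $w$, maximum degree $O(\ln^2(1/\delta))$ reaches this order.

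## I. Introduction

Spatially coupled low-density parity-check (LDPC) codes [2] allow belief propagation (BP) to approach the maximum a posteriori threshold of the underlying ensemble. This threshold saturation was proved for the binary erasure channel (BEC) in [3], and again with potential functions in [4].

Above the uncoupled BP threshold, decoding advances as a wave. Kudekar, Richardson and Urbanke [5] proved that such waves exist and bounded their speed. Aref, Schmalen and ten Brink [6] gave upper bounds in terms of the potential function. El-Khatib and Macris [7] derived a formula for the speed under a soliton ansatz; it involves the unknown wave profile.

Window decoding (WD) [8] runs $T$ iterations on $W$ positions and then slides by one position. Peng, Chang, Wang and Yan [1] bounded the speed $v=1/T$ of a given ensemble from above. They proposed, as future work, designing the degree distribution for speed. Numerical studies show that design matters [6], [9], [10]. For example, in [6] the distribution $\frac{19}{20}x^3+\frac1{20}x^{23}$ is about $1.8$ times faster than $x^4$ at one channel parameter. To our knowledge, the largest possible gain has not been determined, even in order of magnitude.

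In this paper we solve this design problem near capacity, with a sharp constant, for the degrees and coupling widths in (5) and (6) below. In that range, for erasure probability $1/2$ and $D=\delta^{-o(1)}$, the best speed is
$$v^*\sim \frac{16\,w\delta D}{\log_2^2(1/\delta)}.$$
The proof rests on two non-asymptotic bounds, one in each direction. Neither assumes that a wave has formed, and neither requires running the coupled recursion.

## II. Preliminaries

### A. LDPC Ensemble

Fix the erasure probability $\epsilon\in(0,1)$. Let the polynomials $L$ and $R$ be the node-perspective degree distributions, with all degrees at least two. Put $\lambda=L'/L'(1)$, $\rho=R'/R'(1)$, and
$$u(y)=\epsilon\lambda(y),\qquad g(x)=1-\rho(1-x),\qquad G=g^{-1}.$$
Both $u$ and $G$ are increasing and convex on $[0,1]$. Uncoupled density evolution (DE) is the map $x\mapsto u(g(x))$. We call $y$ a fixed point if $u(y)=G(y)$.

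An ensemble has *gap at most* $\delta$ if its design rate $1-L'(1)/R'(1)$ is at least $1-\epsilon-\delta$. We write
$$\mu=\frac{\delta}{\epsilon+\delta},\qquad A=\ln\frac1{1-\epsilon},\qquad r_0=\frac{\ln(1/\mu)}{A},$$
so that $(1-\epsilon)^{r_0}=\mu$. Integrals without limits are over $[0,1]$, and $a\ll b$ means $a=o(b)$.

### B. Spatially Coupled LDPC Ensemble

We use the randomized ensemble of [1], [3] with uniform coupling of width $w$. The chain is semi-infinite, so the termination rate loss is ignored. A DE update at position $z\ge1$ is
$$x_z\leftarrow\frac1w\sum_{k=0}^{w-1}\epsilon_{z-k}\,\lambda\Big(\frac1w\sum_{j=0}^{w-1}g(x_{z+j-k})\Big).\tag{1}$$
For $z\ge1$ we have $\epsilon_z=\epsilon$ and initially $x_z=1$. For $z\le0$ we have $\epsilon_z=x_z=0$.

### C. Window Decoding

Window configuration $c=1,2,\dots$ applies (1) in parallel to positions $c,\dots,c+W-1$, and does so $T$ times. This is the decoder of [1], with one change: the first configuration may run $T_0\ge T$ iterations. Our upper bounds on the speed hold for every $T_0$, including $T_0=T$. Our constructions use $T_0=WT$.

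The *residual* is the upper limit, as $z\to\infty$, of the final value of $x_z$. We call $T$ *admissible* if the residual can be made arbitrarily small by choosing $W$ and $T_0$. The *speed* $v$ of an ensemble is $1/T$ for the least admissible $T$, and is zero if there is none.

### D. Potential Function

We express the potential $U(x;\epsilon)$ of [1], [4] in the coordinate $y=g(x)$:
$$V(y)=\int_0^y(G-u),\qquad V(1)=\frac1{R'(1)}-\frac{\epsilon}{L'(1)}.$$
The gap is at most $\delta$ exactly when
$$R'(1)V(1)\le\mu.\tag{2}$$

## III. Bounds on the Convergence Speed

### A. The Profile Seen From the Window

Number the iterations so that step $t\to t+1$ belongs to configuration $\lfloor t/T\rfloor+1$ for $t\ge0$. The extra initial iterations have $t<0$. Give position $z$ at time $t$ the index $n=Tz-t$. For $t\ge0$, a position is updated exactly when $1\le n\le WT$.

For a sequence $(a_n)_{n\in\mathbb Z}$, put
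$$\nabla a_n=a_n-a_{n-1},\qquad \bar a_n=\frac1w\sum_{j=0}^{w-1}a_{n+jT},\qquad \tilde a_n=\frac1w\sum_{j=0}^{w-1}a_{n-jT}.$$
For bounded $a$ and summable $b$,
$$\sum_n a_n\bar b_n=\sum_n\tilde a_nb_n.\tag{3}$$
Given $(x_n)$, write $y_n=g(x_n)$, $u_n=u(\bar y_n)$ and $F_n=F_n(x)=\tilde u_n$. The next lemma takes the place of the wave assumption in [1].

**Lemma 1.** *If the residual is at most $P$, there is a nondecreasing sequence with*
$$x_n=x_0\le P\ \ (n\le0),\qquad x_{n-1}=F_n\ \ (1\le n\le WT),\qquad x_n=1\ \ (n\ge WT).\tag{4}$$

### B. Bounds for a Given Ensemble

**Theorem 1.** *Suppose that $V(1)\ge0$ and that WD has residual at most $P$ for some $W$ and $T_0$. Let $\zeta\in(0,1]$ and $\kappa>0$ satisfy $R'(1-x)\ge\kappa R(1-x)$ for $0\le x<\zeta$. Define*
$$h(y)=\frac{\kappa}{w+\kappa\epsilon}\big(V(y)-V(1)-R(1-\zeta)-P\big)_+ .$$
*Then, with $u'=0$ on negative arguments,*
$$T\,(V(1)+P)\ge\int_0^1h(y)\,u'(y-h(y))\,dy .$$

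For $R(x)=x^r$ one may take $\zeta=1$ and $\kappa=r$. Lemma 1 and Theorem 1 are proved in Appendix A.

**Theorem 2.** *Let $R(x)=x^r$ and assume $\omega:=r\epsilon/((1-\epsilon)w)\le1$. Choose $y_*\in(0,1)$ such that $u<G$ on $(0,y_*]$, and put $\varphi=(u-u(y_*))_+$. Let $\Delta$ be the least value of $V(y)-V(y_*)$ over fixed points $y>y_*$, or $\infty$ if there are none. Then $T$ is admissible if, for some $\zeta\in[0,1)$,*
$$wT\Big(\Delta-\omega^2\int\varphi\Big)>\frac{re^{2\omega}}{1-\zeta}\int\varphi^2+(1-\zeta)^{r-1}.$$

The proof is in Appendix B.

### C. The Best Degree Distribution

Let $v^*(\delta,D,w)$ be the largest speed among all pairs $(L,R)$ with gap at most $\delta$ and variable degrees at most $D$. Check degrees are unrestricted. We let $\delta\to0$, with $D$ and $w$ depending on $\delta$ so that
$$\liminf\frac{D}{\epsilon r_0}>1,\qquad \frac{\ln D}{\ln(1/\delta)}\to\theta\in[0,1),\tag{5}$$
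$$\frac{r_0^2}{\sqrt{\delta D}}\ll w\ll\frac{r_0^2}{\delta D}.\tag{6}$$
The first condition is almost necessary, since $v^*=0$ when $D\le\epsilon r_0$ (Appendix C). The upper limit on $w$ makes the optimal $T$ tend to infinity, so that rounding it to an integer is harmless. Define
$$\xi(\theta)=1-(1-\epsilon)^\theta,\qquad C(\theta)=\frac{(\epsilon-\xi(\theta))^2}{2(1-\xi(\theta))}=2(1-\epsilon)\sinh^2\frac{A(1-\theta)}2 .$$

**Theorem 3.** *Under (5) and (6),*
$$v^*(\delta,D,w)=(1+o(1))\,\frac{w\mu D}{C(\theta)\,r_0^2}.$$
*Check-regular ensembles attain this speed. The upper bound needs only the second condition in (5) and $w\gg r_0$.*

Regular codes and codes without degree-two nodes are often preferred for their error floors. The last theorem gives the cost of these restrictions.

**Theorem 4.** *Consider ensembles with gap at most $\delta$.*

*(a) Let $\delta\to0$, $w\gg r_0$, and $L(x)=x^D$ with $D=\delta^{-o(1)}$. Then $v\le(2+o(1))\,w\mu/(\epsilon r_0)$ for any $R$.*

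*(b) Every check-regular ensemble without degree-two variable nodes has $v\le2500\,w\mu$, for all $\delta$ and $w$ and any maximum degree.*

*(c) Assume (5), (6) and $D=O(r_0^2)$. There are check-regular ensembles with variable degrees in $[3,D]$ and speed $\Theta(v^*)$. If $D=o(r_0^2)$, their speed is $(1-o(1))v^*$.*

The upper bounds in Theorems 3 and 4 are proved in Appendix C. The constructions are in Appendix D.

## IV. Comparison With Earlier Bounds

The optimal ensembles follow Shokrollahi's right-regular distribution [11] up to a cutoff degree and place all remaining edges on nodes of degree $D$. These nodes carry a fraction $1-\xi(\theta)/\epsilon+o(1)$ of the edges, but form only a fraction $O(r_0/D)$ of the variable nodes. The fast example of [6] also has a few nodes of large degree.

On our ensembles with three fixed points, the lower bound of [5], in the form quoted in [6, Thm. 3], certifies a speed of order at most $w\delta/r_0$. By Theorem 4(a), that is the limit for regular codes. The true speed is larger by a factor of order $D/r_0$. The profile-free upper bound of [6, Thm. 2] exceeds the true speed by a factor of order at least $r_0$. Taking $D=\lceil r_0^2\rceil$ in Theorem 4(c) shows that part (b) has the right order when $r_0/\sqrt\delta\ll w\ll1/\delta$.

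The profile-free bound of [1, Thm. 2], as printed, has terms proportional to $W$ in its denominator and so tends to zero as $W$ grows. The calculation in its proof gives $1/W$ in those terms. We do not use that bound.

## V. Conclusion

Under (5) and (6), the best speed of WD on the BEC is of order $w\delta D/\ln^2(1/\delta)$, and Theorem 3 gives its constant. The results concern DE and count iterations per window, not total operations. We have not bounded the window size that the optimal ensembles need. The optimum for a prescribed window size, or for small fixed $w$, remains open.

## Appendix A: Proof of Theorem 1

The plan of combining the potential drop, a slope bound and Cauchy–Schwarz comes from [6] and [1]. Counting areas between EXIT curves is as in [12]. Relations between the potential and local increments of a profile appear in [5].

*Proof of Lemma 1.* Define $(\mathcal Ta)_{n-1}=F_n(a)$ for $1\le n\le WT$, and $(\mathcal Ta)_{n-1}=a_n$ otherwise. This map preserves order. For $a^0_n=\mathbf 1\{n\ge WT\}$ we have $\mathcal Ta^0\ge a^0$, so the iterates increase to a fixed point $x$ of $\mathcal T$.

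Each iterate is nondecreasing in $n$, by induction. The only junction to check is $(\mathcal Ta)_{-1}=a_0\le(\mathcal Ta)_0$, which holds because the iterates increase.

From time $wT$ on, every $\epsilon_{z-k}$ used in (1) equals $\epsilon$. At that time the decoder dominates $a^0$, so at time $wT+j$ it dominates $\mathcal T^ja^0$. The final value at position $z\ge w$ is therefore at least $(\mathcal T^{T(z-w)}a^0)_0$. Hence $x_0\le P$. ∎

**Lemma 2.** *The sequence (4) satisfies:*

*(i) $S:=\sum_n\nabla u_n\nabla\bar y_n\le V(1)+P$;*

*(ii) $R(1-\epsilon)/R'(1)\le V(1)+P$;*

*(iii) $V\ge-P$ on $[0,1]$;*

*(iv) $V(\bar y_n)-V(1)-P\le\int_{x_{n-T}}^1(\bar y_n-g(x))_+\,dx$ for all $n$.*

*Proof.* Whenever $\nabla y_n\ne0$ we have $F_n=x_{n-1}$. So (3) gives $\sum u_n\nabla\bar y_n=\sum x_{n-1}\nabla y_n$. Define the Riemann sum errors
$$E=\sum_nu_n\nabla\bar y_n-\int_{y_0}^1u,\qquad B_n=\int_{y_{n-1}}^{y_n}(G-x_{n-1})=\int_{x_{n-1}}^{x_n}(y_n-g).$$
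They are nonnegative. Since $u(y_0)\le F_1=x_0$,
$$E+\sum_nB_n=V(1)-V(y_0)\le V(1)+x_0y_0.\tag{7}$$

(i) Convexity of $u$ gives $S\le2E$. Suppose $\nabla y_n>0$, and put $\beta=g'(x_{n-1})>0$. Concavity of $g$ gives
$$B_{n-1}\ge\frac\beta2(\nabla x_{n-1})^2,\qquad B_n\ge\frac{(\nabla y_n)^2}{2\beta}.$$
Thus $B_{n-1}+B_n\ge\nabla x_{n-1}\nabla y_n$. Using (3) and $\nabla F_1\le x_0$, we get
$$S=\sum\nabla F_n\nabla y_n\le2\sum B_n+x_0\nabla y_1 .$$
Average the two bounds on $S$ and apply (7).

(ii) Since $x_{WT-1}\le\epsilon$, we have $B_{WT}\ge R(1-\epsilon)/R'(1)$. Apply (7).

(iii) For $c=u(y)$ we have $V(y)\ge\int(c-u)_+-\int(c-G)_+$. The interval $[0,y_0]$ contributes at least $-x_0$ to this difference. On the rest, Jensen's inequality and (3) give
$$\int_{y_0}^1(c-G)_+\le\sum(c-F_n)_+\nabla y_n\le\sum(c-u_n)_+\nabla\bar y_n\le\int_{y_0}^1(c-u)_+ .$$

(iv) If $n-T\ge WT$, then $\bar y_n=1$ and the claim is trivial. Otherwise $F_{n-T+1}\ge x_{n-T}-P$. For $l>n$ let $i(l)=\lceil(l-n)/T\rceil$. Then
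$$\int_{\bar y_n}^1u\le\sum_{l>n}u_l\nabla\bar y_l=\sum_{l>n}\nabla y_l\Big(F_l-\frac1w\sum_{j=i(l)}^{w-1}u_{l-jT}\Big).$$
Since $l-i(l)T\ge n-T+1$ and $(u_l)$ is nondecreasing, the inner sum is at least $(w-i(l))_+F_{n-T+1}$. Also
$$\sum_{l>n}\nabla y_l\,\frac{(w-i(l))_+}{w}=\bar y_n-y_n,\qquad \sum_{l>n}F_l\nabla y_l\le\int_{y_n}^1G .$$
Therefore
$$V(\bar y_n)-V(1)\le\int_{y_n}^{\bar y_n}(G-F_{n-T+1})\le P+\int_{y_{n-T}}^{\bar y_n}(G-x_{n-T}).$$
The last integral equals the one in (iv). ∎

*Proof of Theorem 1.* Put $d_n=\bar y_n-y_{n-T}\ge0$. Then
$$w(\bar y_n-\bar y_{n-T})=y_{n+(w-1)T}-y_{n-T}\ge d_n .\tag{8}$$
Write $x=x_{n-T}$ and suppose $x<1$. For $x'\ge x$,
$$(\bar y_n-g(x'))_+\le\rho(1-x')\,\frac{d_n}{\rho(1-x)},\qquad d_n\le\rho(1-x).$$
So Lemma 2(iv) yields
$$V(\bar y_n)-V(1)-P\le\min\Big\{d_n\frac{R(1-x)}{R'(1-x)},\ R(1-x)\Big\}.\tag{9}$$
Use the first term when $x<\zeta$ and the second otherwise. This gives
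$$V(\bar y_n)-V(1)-R(1-\zeta)-P\le d_n/\kappa,\tag{10}$$
which is also true when $x=1$.

Consider a block $B=[\bar y_{n-T},\bar y_n]$ and a point $y\in B$. Since $V'\ge-\epsilon$, we have $V(y)\le V(\bar y_n)+\epsilon|B|$. With (8) and (10), this gives $|B|\ge h(y)$. So $B$ contains an interval of length $h(y)$ containing $y$, and
$$\int_B\sqrt{u'}\ge h(y)\sqrt{u'(y-h(y))}.$$
Two applications of Cauchy–Schwarz, followed by this bound, give
$$T\sum_{l=n-T+1}^n\nabla u_l\nabla\bar y_l\ge\Big(\int_B\sqrt{u'}\Big)^2\ge\int_Bh(y)\,u'(y-h(y))\,dy.\tag{11}$$
The blocks with $n\in T\mathbb Z$ tile $[y_0,1]$. On $[0,y_0]$ we have $V\le P$ and hence $h=0$. Sum (11) and apply Lemma 2(i). ∎

## Appendix B: Proof of Theorem 2

We show that failure produces a nontrivial profile, and then apply a shift argument to it in the spirit of [4]. Inequality (12) is a rigorous discrete counterpart of the velocity formula in [7]. Put $x_*=u(y_*)$ and $\partial a_n=(a_{n+T}-a_{n-T})/2$.

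**Lemma 3.** *In the setting of Theorem 2, suppose $T$ is not admissible. Then there is a nondecreasing sequence $s\not\equiv0$ such that, with $x_n=x_*+\tilde s_{n+1}$,*
$$s_n=0\ \ (n\le0),\qquad s_n=\varphi(\bar y_n)\ \ (n\ge1).$$

*Proof.* For $M\ge1$, modify these equations by setting $x_n=1$ for $n\ge M$. Iterating from the constant $\epsilon-x_*$ gives their largest solution $s^M$. It is nondecreasing in $n$ and nonincreasing in $M$. Its limit $s$ solves the unmodified equations. We suppose $s\equiv0$ and show that $T$ is admissible.

As $M\to\infty$, we have $\bar y^M_0\to g(x_*)<y_*$. For large $M$, therefore, $s^M_n=\varphi(\bar y_n^M)$ for all $n$. The corresponding nondecreasing sequence $x$ satisfies $F_n(x)\le x_{n-1}$ for all $n$. It equals $x_*$ far to the left and $1$ for $n\ge M$.

Replace $x_n$ by $F_{n+1}(x)$ for all $n<M$. This lowers the sequence and preserves these properties, except that the left value becomes $u(g(x_*))$. Since $u<G$ on $(0,y_*]$, repeating this step makes the left value smaller than any given $P>0$.

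Shift the index so that $x_n=x_0\le P$ for $n\le0$, and choose $W$ with $x_{WT}=1$. Run WD with $T_0=WT$. At the starting time $t=-(W-1)T$, every position $z\ge1$ has index at least $WT$. So the decoder's value at $z$ is at most $x_{Tz-t}$.

This bound persists. At updated positions it follows from $F_n(x)\le x_{n-1}$. At all other positions $z\ge1$ it follows from $x_{n-1}=x_n$. Every final value is thus at most $P$. ∎

Fix the sequence of Lemma 3. Its limit $y_\infty=\lim y_n$ is a fixed point with $y_\infty>y_*$. Put $\eta_n=1-y_n=(1-x_n)^{r-1}$. Since $x_n\le\epsilon$ and $x_{n+T}-x_n\le\epsilon/w$, we have $\eta_n\le e^\omega\eta_{n+T}$. Averaging gives
$$\bar y_{n+T}-\bar y_n\le2\omega(1-\bar y_{n+T}).$$

**Lemma 4.** *For this sequence,*
$$T\Big(\Delta-\omega^2\int\varphi\Big)+\sum_{n\le0}\varphi(\bar y_n)\,\partial\bar y_n\le\Phi:=\sum_n\nabla s_{n+1}\,\partial\bar y_n .\tag{12}$$
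*For all $y^\sharp\in[0,1]$ and $\zeta\in[0,1)$,*
$$w\sum_{n:\ \bar y_{n+1}\ge y^\sharp}\nabla s_{n+1}\,\partial\bar y_n\le\frac{re^{2\omega}}{1-\zeta}\int_{y^\sharp}^1\varphi^2+(1-\zeta)^{r-1}.\tag{13}$$

*Proof.* On each residue class modulo $T$, the sum $\sum\varphi(\bar y_n)\partial\bar y_n$ is a trapezoid sum for $\varphi$ over $[g(x_*),y_\infty]$. On a step of length $\ell$, the error is at most $\ell^2/8$ times the increase of $\varphi'$ inside the step. The total error is therefore at most
$$\frac{\omega^2}{2}\int(1-y)^2\,d\varphi'(y)=\omega^2\int\varphi .$$
Trapezoid sums overestimate the integral of the convex function $G$. So (3) gives
$$\sum_ns_{n+1}\partial\bar y_n=\sum_n(x_n-x_*)\,\partial y_n\ge T\int_{g(x_*)}^{y_\infty}(G-x_*).$$
Subtracting the two sums proves (12), because
$$\int_{g(x_*)}^{y_\infty}(G-x_*-\varphi)\ge V(y_\infty)-V(y_*)\ge\Delta.$$

For (13), let $l$ run over $n+1,\ n+1+T,\ n+1+2T,\dots$. We have
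$$x_{l-1}-x_{l-T-1}=\frac{s_l-s_{l-wT}}w,\qquad \frac{\eta_l-\eta_{l+wT}}w=\bar y_{l+T}-\bar y_l .$$
Sum by parts and discard the nonpositive terms at the left end:
$$\sum_l\eta_l(x_{l-1}-x_{l-T-1})\le\sum_ls_l(\bar y_{l+T}-\bar y_l)+(1-y_\infty)\varphi(y_\infty)\le\int_{\bar y_{n+1}}^1\varphi .$$
For $x\in[x_{l-T-1},x_{l-1}]$ with $x\le\zeta$, we have $g'(x)\le re^{2\omega}\eta_l/(1-\zeta)$. Also $\int_\zeta^1g'=(1-\zeta)^{r-1}$. Hence
$$w\,\partial\bar y_n\le y_\infty-y_{n-T}\le\frac{re^{2\omega}}{1-\zeta}\int_{\bar y_{n+1}}^1\varphi+(1-\zeta)^{r-1}.$$
Multiply by $\nabla s_{n+1}$, sum over $n$, and exchange the sum and the integral. The bound $\sum_{n:\,\bar y_{n+1}\le y}\nabla s_{n+1}\le\varphi(y)$ then gives (13). ∎

Theorem 2 follows from (12) and (13) with $y^\sharp=0$.

## Appendix C: Upper Bounds in Theorems 3 and 4

Let $T$ be admissible for an ensemble with gap at most $\delta$. Letting $P\to0$ in Lemma 2 and using (2) gives
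$$0<R(1-\epsilon)\le R'(1)V(1)\le\mu,\qquad V\ge0 .\tag{14}$$
Jensen's inequality yields $R'(1)\ge r_0$, the analogue of the degree bound in [11]. In particular, $D\ge L'(1)>\epsilon R'(1)\ge\epsilon r_0$.

**Lemma 5.** *Suppose that, for every $P>0$, inequality (10) holds for all $n$ with $\bar y_n\ge y^\flat$. Put $\nu=\kappa\epsilon/(w+\kappa\epsilon)$. If $\max\{\zeta,u(y^\flat)\}\le c<\epsilon$, then*
$$TV(1)\ge\frac{\kappa}{w+2\kappa\epsilon}\Big(\frac1{1+\nu}\int(u-c)_+^2-2R(1-\zeta)\Big).$$

*Proof.* The proof of Theorem 1, followed by $P\to0$, gives $TV(1)\ge\int_{y^\flat}^1h(y)u'(y-h(y))\,dy$ with $P=0$ in $h$. Put $f(q)=u(1-(1+\nu)q)-c$ on $[0,q_c]$, where $f(q_c)=0$. Note that $1-q_c\ge y^\flat$.

Since $h(1-q)\le\nu q$, we have $u'(1-q-h(1-q))\ge-f'(q)/(1+\nu)$. Since $\int(G-\zeta)_+=R(1-\zeta)/R'(1)$, we also have
$$V(1-q)-V(1)\ge\int_0^qf-R(1-\zeta).$$
Consequently,
$$TV(1)\ge\frac{\kappa}{w+2\kappa\epsilon}\int_0^{q_c}\Big(\int_0^qf-2R(1-\zeta)\Big)(-f'(q))\,dq .$$
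Integration by parts finishes the proof. ∎

### Upper bound in Theorem 3

Put $Z=Tw\mu D/r_0^2$. We must show $\liminf Z\ge C(\theta)$.

**(1) The check distribution.** Fix $\theta_+\in(\theta,1)$. The function
$$H(\tau)=\frac{\ln R((1-\epsilon)^\tau)}{\ln\mu}$$
is increasing and concave. It has $H(0)=0$, and $H(1)\ge1$ by (14). At $x=\xi(\tau)$,
$$\frac{R'(1-x)}{R(1-x)}=\frac{r_0H'(\tau)}{1-x}.$$
Define $\tau_+$ by $H(\tau_+)=\theta_+$, and put $\zeta_+=\xi(\tau_+)$. Then $R(1-\zeta_+)=\mu^{\theta_+}=o(1/D)$. Concavity gives
$$\tau_+\le\theta_+,\qquad R'(1)\ge\frac{r_0\theta_+}{\tau_+},\qquad r_0H'\ge\kappa_1:=r_0\frac{1-\theta_+}{1-\tau_+}\ \text{ on }[0,\tau_+].\tag{15}$$
Whenever Lemma 5 applies with $\zeta=\zeta_+$ and $\kappa=O(r_0)$, it combines with (2) to give
$$Z\ge(1-o(1))\,\frac{R'(1)\kappa}{r_0^2}\Big(D\int(u-c)_+^2-o(1)\Big).\tag{16}$$

**(2) The case $\theta=0$.** Define
$$I(b,c)=\int_0^1(bs-c)_+^2\,\frac{ds}s\ \ge\ \frac{b^2}2-2bc .$$
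For any $\theta$, we may take $\kappa=\kappa_1$, $y^\flat=0$ and $c=\zeta_+$ in (16). Since $u(y)\ge\epsilon y^D$, the substitution $s=y^D$ gives
$$Z\ge(1-o(1))\,\frac{R'(1)}{r_0}(1-\theta_+)\,I(\epsilon,\xi(\theta_+)).\tag{17}$$
If $\theta=0$, let $\theta_+\to0$. We obtain $Z\ge(1-o(1))\,C(0)R'(1)/r_0$, where $C(0)=\epsilon^2/2$. This settles the case $\theta=0$.

It also proves Theorem 4(a), because there $R'(1)\ge D/(\epsilon+\delta)$.

**(3) A better slope when $\theta>0$.** Passing to a subsequence, we may assume $Z$ is bounded. Then (16) and (17) imply
$$R'(1)=O(r_0),\qquad\int(u-\zeta_+)_+^2=O(1/D).\tag{18}$$
Fix $0<\theta_-<\theta_1<\theta_2<\theta$ and put $q_i=\mu^{\theta_i}$, so that $1/D\ll q_2\ll q_1$. Define $\zeta_-$ by $R(1-\zeta_-)=\mu^{\theta_-}$. By (15) and (18),
$$0\le\zeta_+-\zeta_-\le\frac{A(\theta_+-\theta_-)}{1-\theta_+},\qquad \rho(1-\zeta_-)\ge\frac{\mu^{\theta_-}}{R'(1)}\gg r_0q_1 .$$

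We claim that (10) holds with $\kappa=\kappa_1/(1-\zeta_-)$ whenever $\bar y_n\ge1-q_1$. If $x_{n-T}\ge\zeta_-$, this follows from (9) and (15). Otherwise $d_n\ge\rho(1-\zeta_-)-q_1\ge\kappa q_1$, while $V(\bar y_n)-V(1)\le q_1$.

We may therefore use (16) with this $\kappa$ and $c=\max\{\zeta_+,u(1-q_1)\}$. By (18), $q_1(c-\zeta_+)^2=O(1/D)$. So $c=\zeta_++o(1)$.

**(4) A better lower bound on $u$.** We have $V(1-q_1)\ge0$, and $G\ge\zeta_-$ on $[1-q_1,1]$. Hence
$$q_2+q_1u(1-q_2)\ge\int_{1-q_1}^1u\ge q_1\zeta_--\mu ,$$
so $u(1-q_2)\ge\zeta_--o(1)$. For $s\in(0,1]$ bounded away from zero, uniformly in $i\le D$,
$$s^{i/D}\ge s+(1-s)(1-q_2)^i-o(1).$$
Indeed, if $i\le\sqrt{D/q_2}$ the left side tends to $1$, and otherwise $(1-q_2)^i\to0$. Summing against the coefficients of $u$ gives
$$u(s^{1/D})\ge\epsilon s+(1-s)\zeta_--o(1).$$
It follows that $D\int(u-c)_+^2\ge I(\epsilon-\zeta_-,\zeta_+-\zeta_-)-o(1)$.

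For $\theta_\pm$ near $\theta$, (15) and (16) now give
$$Z\ge\big(1-O(\theta_+-\theta_-)-o(1)\big)\,\theta_+(1-\theta_+)\,\frac{C(\tau_+)}{\tau_+(1-\tau_+)} .$$
The function $C(\tau)/(\tau(1-\tau))$ is decreasing, because $\sinh^2(z)/z$ is increasing. Since $\tau_+\le\theta_+$, we get
$$\liminf Z\ge(1-O(\theta_+-\theta_-))\,C(\theta_+).$$
Let $\theta_\pm\to\theta$. ∎

### Proof of Theorem 4(b)

Let $R(x)=x^r$. Since $v\le1$, we may assume $\mu\le1/200$. We have $G(y)\ge y/r$, $L(y)\le y^3$ and $ru=(1-rV(1))L'$. Therefore
$$rV(y)\ge\tfrac12y^2-L(y)\ge\tfrac12L(y)^{2/3}-L(y).$$
The right side is at least $1/64$ on the interval $J=\{y:1/64\le L(y)\le1/16\}$.

Take $P$ small. By (8) and (10), with $\zeta=1$ and $\kappa=r$, every block with right endpoint in $J$ has length at least $1/(100w)$. So $101w$ blocks cover $J$. Cauchy–Schwarz and Lemma 2(i) give
$$\Big(\int_J\sqrt{u'}\Big)^2\le101\,wT\,(\mu/r+P).$$
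Since $i^2\le\frac32i(i-1)$ for $i\ge3$, Cauchy–Schwarz also gives $(L')^2\le\frac32LL''$. Hence
$$\Big(\int_J\sqrt{L''}\Big)^2\ge\frac23\Big(\int_J\frac{L'}{\sqrt L}\Big)^2=\frac1{24}.$$
Letting $P\to0$, we obtain $wT\mu\ge0.995/(24\cdot101)>1/2500$. ∎

## Appendix D: Constructions for Theorems 3 and 4

Assume (5) and (6), and fix $\theta_+\in(\theta,1)$.

**(1) The ensembles.** Take $R(x)=x^r$ with $r=\lceil r_0+\sqrt{r_0}\,\rceil$. Then $r\sim r_0$ and $(1-\epsilon)^r=o(\mu/r)$. Put $a=1/(r-1)$. As in [11], expand
$$G(y)=1-(1-y)^a=\sum_{i\ge1}G_iy^i .$$
With $\pi_m=\prod_{i\le m}(1-a/i)=(1+O(a))(m+1)^{-a}$, we have
$$G_i=\frac{a\pi_{i-1}}i,\qquad\sum_{i>m}G_i=\pi_m,\qquad\sum_{i>m}\frac{G_i}{i+1}=\frac{\pi_m}{r(m+1)}.\tag{19}$$
Both sums telescope. Note that $\pi_D\to1-\xi(\theta)>1-\epsilon$.

For $\sigma\in[0,D-2]$ put $p_i=G_i\min\{1,(\sigma-i+1)_+\}$. For $\chi\in\{0,1\}$ define
$$u(y)=\sum_ip_iy^i+b\,y^{D-1}+\chi p_1\big(\tfrac32y^2-y\big),$$
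where $b$ is fixed by $u(1)=\epsilon$. Then $b\ge\epsilon-\xi(\theta)-o(1)>0$. So $u/\epsilon$ is an edge distribution with degrees at most $D$. It has no degree-two nodes when $\chi=1$.

At $\sigma=0$, condition (5) gives $\int u=\epsilon/D<(1-\mu)/r$. At $\sigma=D-2$, (19) gives $\int u>1/r$. Choose $\sigma$ in between with $\int u=(1-\mu)/r$. Then $V(1)=\mu/r$, and the design rate is exactly $1-\epsilon-\delta$.

Let $m=\lfloor\sigma\rfloor$. By (19), $\pi_{m+1}/(m+2)\le\mu+\epsilon r/D\le r/D$. Together with $b\le\epsilon-1+\pi_m$, this gives
$$(1-\epsilon)D/r\le m+2\le D,\qquad b\to\epsilon-\xi(\theta).\tag{20}$$
Also $p_1=\Omega(1/r)$. Indeed, either $p_1=a$, or $\sigma<1$ and $p_1/2\ge(1-\mu)/r-\epsilon/D$.

**(2) The potential.** Write $V=V_0+\chi p_1y^2(1-y)/2$. The function
$$\frac{V_0'(y)}{y^{D-1}}=\sum_i(G_i-p_i)\,y^{i-D+1}-b$$
is convex on $(0,1]$ and tends to infinity at $0$. So $\{y>0:V_0'(y)\le0\}$ is an interval. Moreover,
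$$V_0'(1-q)\le1-\epsilon+a/2+Dq-q^a .$$
The right side is negative at $q=\mu^{\theta_+}$, and also at $q=(1-\epsilon+a)^{r-1}=o(\mu/r)$. The interval is therefore $[y_b,y_d]$ with $1-y_b\ge\mu^{\theta_+}$ and $1-y_d=o(\mu/r)$. Since $V_0'\le1$, we conclude that
$$V_0'>0\ \text{ on }(0,y_b),\qquad V_0\ge(1-o(1))\,\mu/r\ \text{ on }[y_b,1].\tag{21}$$

**(3) The case $D=O(r^2)$.** Take $\chi=1$. On $(0,1/2]$,
$$G(y)-u(y)\ge y\,(a/4-2^{2-D})>0 .$$
On $[1/2,y_b]$ we have $V\ge p_1\mu^{\theta_+}/8\gg\mu/r$. Choose $y_*=\mu$, so that $V(y_*)\le\mu^2$. With (21), this gives $\Delta\ge(1-o(1))\mu/r$.

By (6), $\omega^2\int\varphi\le\omega^2/r=o(\mu/r)$. Next, $\varphi\le\epsilon y^{D-1}+\frac32G$ and $G(1-q)\le a\ln(1/q)$. Hence
$$\int\varphi^2\le\Big(\frac{\epsilon}{\sqrt{2D-1}}+3a\Big)^2 .$$
Apply Theorem 2 with $\zeta=r^{-1/2}$, for which $(1-\zeta)^{r-1}=o(1/D)$. It gives an admissible $T=O(r^2/(w\mu D))$. If $D=o(r^2)$, it gives an admissible $T\sim\epsilon^2r^2/(2w\mu D)$. With Appendix C, this proves Theorem 4(c), and Theorem 3 for $D=o(r^2)$.

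**(4) The case $D=\Omega(r^2)$.** By passing to subsequences, this is the only case left. Take $\chi=0$, $y_*=\mu^{2/(m+2)}$ and $q_*=1-y_*$.

Since $G-u\le y^{m+1}$, we have $V(y_*)\le\mu^2$. By (21), $y_*<y_b$ and $\Delta\ge(1-o(1))\mu/r$. By (20),
$$q_*=\Theta(r/m),\qquad q_*=\Omega(r/D),\qquad q_*=O(r^2/D).$$
For $y\ge y_*$,
$$\varphi(y)\le b\,y^{D-1}+G(y)-G(y_*)\le b\,y^{D-1}+a\ln\frac{q_*}{1-y}.\tag{22}$$
Thus $\int\varphi=O(r/D)$ and $\int\varphi^2=O(1/D)$. By (6), $\omega^2\int\varphi=o(\mu/r)$.

Fix $C'>C(\theta)$, and suppose that $T=\lceil C'r^2/(w\mu D)\rceil$ is not admissible along a sequence $\delta\to0$. Take the profile of Lemma 3 and put $\zeta=\xi(\theta_+)$, so that $(1-\zeta)^{r-1}=o(1/D)$. By (13), $w\Phi=O(r/D)$.

To obtain the sharp constant, we show that the logarithmic term in (22) contributes negligibly to $\Phi$. The reason is that $u$ and $G$ nearly coincide away from $y=1$, which forces the profile to be flat there.

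**(5) Flatness.** Fix $\gamma\in(0,1/2)$. For $y\in[y_*,1-\gamma q_*]$,
$$G(y)-u(y)\le y^{m+1}\le e^{-\gamma(m+1)q_*}=o(1/r).$$
Hence $1-g(u(y))\le(1+o(1))(1-y)$, and so, uniformly on this interval,
$$g(u(y))\ge y-o(q_*).\tag{23}$$

We also need to control the indices $n\le0$. By (12),
$$\frac T2\int_0^{\bar y_{-T}}\varphi\le\sum_{n\le0}\varphi(\bar y_n)\,\partial\bar y_n\le\Phi=O(T\mu/r).$$
By (19), $u'(y_*)\ge a(1-\epsilon)(1-y_*^m)/q_*=\Omega(1/(rq_*))$. Convexity of $u$ now gives
$$(\bar y_{-T}-y_*)_+^2=O(\mu q_*)=o(q_*^2).$$
By (23), $1-g(x_*)\le(1+o(1))q_*$. So $\bar y_0-\bar y_{-T}=O(\omega q_*)$, and therefore $\bar y_0\le g(x_*)+o(q_*)$.

Put $Y_n=\min\{\bar y_n,1-\gamma q_*\}$. Uniformly in $n$,
$$g(x_*+s_n)\ge Y_n-o(q_*).$$
For $n\le0$ this was just shown. For $n\ge1$ it follows from (23), since $x_*+s_n\ge u(\max\{y_*,Y_n\})$. Now use $x_n\ge x_*+\tilde s_n$ and the concavity of $g$:
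$$Y_n\ge\frac1{w^2}\sum_{j,k=0}^{w-1}Y_{n+(j-k)T}-o(q_*).\tag{24}$$

Fix $n$ and an integer $K\ge2$. The function $Q(z)=(Y_{n+zT}-Y_n)/q_*$ on $\mathbb Z$ is nondecreasing, with $Q(0)=0$ and $Q\ge-2$. Compare it with
$$\psi(z)=-3+3\Big(\frac{z+Kw}{(K+1)w}\Big)^2 .$$
We have $\psi\le Q$ on $[-(K+1)w,-Kw]$ and on $[0,w]$. Averaging over the shifts $j-k$ raises $\psi$ by $(1-w^{-2})/(2(K+1)^2)$. By (24), it raises $Q$ by at most $o(1)$.

For small $\delta$, therefore, the minimum of $Q-\psi$ over $[-(K+1)w,w]$ is not attained in $(-Kw,0)$. It follows that $Q(-w)\ge\psi(-w)\ge-12/K$. Since $K$ is arbitrary,
$$\sup_n\,(Y_n-Y_{n-wT})=o(q_*).\tag{25}$$

**(6) The constant.** Put $y^\sharp=1-2\gamma q_*$. If $\bar y_{n+1}<y^\sharp$, then (25) shows that $Y$ and $\bar y$ agree up to index $n+wT$. Hence
$$w\,\partial\bar y_n\le y_{n+wT}-y_{n-T}\le\bar y_{n+wT}-\bar y_{n-wT}=o(q_*).$$
By (22), $\varphi(y^\sharp)=O(1/r)$. These indices therefore contribute at most $\varphi(y^\sharp)\,o(q_*)=o(r/D)$ to $w\Phi$.

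For the remaining indices we use (13). By (22),
$$\Big(\int_{y^\sharp}^1\varphi^2\Big)^{1/2}\le\frac b{\sqrt{2D-1}}+a\Big(q_*\int_0^{2\gamma}\ln^2s\,ds\Big)^{1/2}=\frac{b+o(1)+O(\gamma^{1/3})}{\sqrt{2D}} .$$
Combining this with (12) and (20), and letting $\delta\to0$, gives
$$C'\le\frac{\big(\epsilon-\xi(\theta)+O(\gamma^{1/3})\big)^2}{2(1-\xi(\theta_+))}.$$
Letting $\gamma\to0$ and $\theta_+\to\theta$ yields $C'\le C(\theta)$, a contradiction. So $T$ is admissible for all small $\delta$. This completes the proof of Theorem 3. ∎
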